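# Limits of Linear Coded Placement for Networks with Small Heterogeneous Caches

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ibrahim, Zewail and Yener proposed an MDS-coded placement for $K$ users with small, unequal caches and $N>K$ files. Its advantage over uncoded placement is of order $K$ files only when $N=O(K)$, and no matching converse was available in that range for large $K$. We ask how many files make this scheme optimal throughout its small-memory region. Among linear placements with arbitrary delivery, the answer is $\Theta(K)$: $N\ge 5K/2$ is sufficient and $N\ge(4K-1)/3$ is necessary. Among all placements, the answer is exactly $K(K+1)/2$. Consequently, for $5K/2\le N<K(K+1)/2$, nonlinear placement strictly outperforms every linear placement at suitable cache sizes, including equal ones. The margin we prove for this separation is very small.

## I. Introduction

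In coded caching [1], a server stores functions of a library at the users before their demands are known, and later serves all demands with one broadcast. For unequal cache sizes, reference [2] determined the minimum delivery load under uncoded placement when the total memory is at most the library size. Reference [3] showed that coded placement does better. There, users with large caches store parities of a maximum distance separable (MDS) code, and resolve them by overhearing the signals sent to users with small caches.

Reference [3] gives no converse. Its $K$-user load is known to be optimal for two users [4], and for equal caches when $N\ge K(K+1)/2$ [5]. With that many files, however, the scheme of [3] never saves more than half a file over uncoded placement. Its benefit grows linearly with $K$ only when $N$ is proportional to $K$.

Other exact results restrict the placement and assume equal caches. Reference [6] settles linear schemes for $N=K=3$, and [7] treats linear placement for three users. Reference [8] studies placements in which each user encodes only its own part of each file. Among other results, it shows that the load of [1] at cache size $N/K$ is optimal in that class.

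In this work, we ask how large the library must be for the scheme of [3] to be optimal. Our main result is a matching converse for all linear placements, arbitrary delivery and arbitrary cache sizes in the small-memory region of [3]. It needs only about $2.37K$ files. Within this class, it reduces the quadratic requirement of [5] to a linear one, which is new even for equal caches. We then show that the threshold for unrestricted placement is $K(K+1)/2$. Between the two thresholds linear placement is therefore strictly suboptimal. We know of no published example of such a separation in this model.

*Notation:* We write $[K]=\{1,\dots,K\}$ and $W_{\mathcal A}=(W_n)_{n\in\mathcal A}$. Vectors of cache sizes and demands are in boldface, and logarithms are to base 2.

## II. System Model

A server holds $N$ independent files $W_1,\dots,W_N$, each consisting of $F$ uniform symbols over a finite field. It is connected to $K\ge2$ users by an error-free shared link, and $N\ge K+1$ throughout. User $k$ stores a function $Z_k$ of the library, of size at most $M_kF$ symbols, where $0=M_0\le M_1\le\dots\le M_K$.

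Given the demands $\boldsymbol d$, the server sends a signal $X$ of at most $RF$ symbols. User $k$ must recover $W_{d_k}$ from $(X,Z_k)$ with error probability tending to zero as $F\to\infty$, for every $\boldsymbol d$. The infimum of the achievable loads $R$ is denoted by $R^*(\boldsymbol M)$.

**Definition 1.** A placement is *linear* if every $Z_k$ is a linear function of the $NF$ library symbols. The infimum of the loads achievable with linear placement, over all finite fields and with arbitrary delivery and decoding functions, is $R^*_{\rm lin}(\boldsymbol M)$.

The *small-memory region* $\mathcal M$ of [3, Theorem 2] consists of the ordered vectors satisfying
$$\sum_{i=1}^K\frac{K-i+1}{N-i+1}(M_i-M_{i-1})\le1.\tag{1}$$
After rearrangement, the load achieved there is
$$R_{\rm coded}(\boldsymbol M)=K-\sum_{i=1}^K C_i(M_i-M_{i-1})=K-\sum_{k=1}^Kc_kM_k,\tag{2}$$
where
$$c_k=\frac12\left(1-\frac{(N-K)(N-K-1)}{(N-k)(N-k+1)}\right),\qquad C_i=\sum_{k=i}^Kc_k=\frac{(K-i+1)(K-i+2)}{2(N-i+1)}.$$
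We set $c_{K+1}=C_{K+1}=0$. Then $\frac12\ge c_1\ge\dots\ge c_{K+1}$, and substitution gives
$$(N-k+1)c_k=1+(N-k-1)c_{k+1},\qquad k\in[K].\tag{3}$$

We briefly recall the scheme. The region $\mathcal M$ is a simplex whose vertices are the origin and $K$ corners. At corner $i$, the first $i-1$ users have no cache, and the other $s=K-i+1$ users have cache size $(N-i+1)/s$. Each file is split into $s$ parts, one for each of these users, who stores $N-i+1$ MDS parities of its $N$ parts.

The server sends $i-1$ distinct files, including those requested by the first $i-1$ users. Every other user can then solve for its part of every file, and $\binom s2$ pairwise sums complete the delivery. The load is $K-(s+1)/2$, which agrees with (2). By memory sharing, $R^*_{\rm lin}\le R_{\rm coded}$ on $\mathcal M$.

## III. Results

Our first theorem identifies the optimal load under linear placement. Define
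$$N_0(K)=\frac{3K+1+\sqrt{3K^2+1}}{2}=\frac{3+\sqrt3}{2}K+O(1).$$

**Theorem 1.** *If $N\ge N_0(K)$, then $R^*_{\rm lin}(\boldsymbol M)\ge R_{\rm coded}(\boldsymbol M)$ for all cache sizes. In particular,*
$$R^*_{\rm lin}(\boldsymbol M)=R_{\rm coded}(\boldsymbol M)\qquad\text{for all }\boldsymbol M\in\mathcal M.$$

*Proof:* See Section IV. ∎

**Remark 1.** A linear number of additional files is necessary. The XOR placement of Gómez-Vilardebó [9], in the form stated for all $N$ and $K$ in [8, Eq. (6)] with $g=2$, achieves load $K-\frac{K^2-1}{3(N-1)}$ with equal caches of size $N/(2K)$. At this point $R_{\rm coded}=K-\frac{K+1}{4}$. Hence the conclusion of Theorem 1 fails whenever $N<(4K-1)/3$.

The next theorem removes the restriction on the placement.

**Theorem 2.** *If $N\ge K(K+1)/2$, then $R^*=R_{\rm coded}$ on $\mathcal M$. If $K+1\le N<K(K+1)/2$, then $R^*(\boldsymbol M)<R_{\rm coded}(\boldsymbol M)$ for every $\boldsymbol M\in\mathcal M$ with $M_1>0$ and strict inequality in (1).*

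*Proof:* See Section V. ∎

We have $N_0(K)\le5K/2$ for $K\ge4$, and $K(K+1)/2\le5K/2$ for $K\le4$. Thus $N\ge5K/2$ gives $R^*_{\rm lin}=R_{\rm coded}$ on $\mathcal M$ for every $K$. The two theorems also yield the following separation.

**Corollary 1.** *If $N_0(K)\le N<K(K+1)/2$, then $R^*(\boldsymbol M)<R^*_{\rm lin}(\boldsymbol M)$ for every $\boldsymbol M\in\mathcal M$ with $M_1>0$ and strict inequality in (1). This includes equal caches of any size $0<M<N/K$.*

## IV. Proof of Theorem 1

We examine the users in order. Suppose the earlier users know more about the file of user $k$ than about its cache. Then either the broadcast carries information about that cache, or it exposes a part of the file that the earlier users already know. Both possibilities cost load. For linear placement, the exposed parts are independent random variables, so their costs add over the users.

### A. Preliminaries

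Subsections A and B apply to arbitrary placements. Entropies are measured in files. By Fano's inequality, $H(W_{d_k}|X,Z_k)=o(1)$. We use this a bounded number of times and omit the $o(1)$ terms.

Relabel the files by a permutation of $[N]$, let user $k$ request the file now called $W_k$, and let $X$ be the corresponding signal. We apply information inequalities for each relabeling and then average. **Every information quantity below denotes this average over the $N!$ relabelings.**

Let $T_k=(Z_{[k]},W_{[k]})$, with $T_0$ constant, and define
$$\gamma_k(n)=I(W_n;Z_{[k]}|W_{[n-1]}),\qquad\gamma_0(n)=0.$$
For $a\notin\mathcal A$, averaging and the independence of the files give
$$I(W_a;Z_{[k]},W_{\mathcal A})=\gamma_k(|\mathcal A|+1).$$
Hence $\Delta_k(n)=\gamma_k(n)-\gamma_k(n-1)\ge0$ for $2\le n\le N$. Since the caches are functions of the library,
$$H(Z_{[k]}|W_{[j]})=\sum_{n=j+1}^N\gamma_k(n).\tag{4}$$
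We also define
$$A=\sum_{k=1}^K\big(1-\gamma_k(k)\big),\qquad\rho_k=I(X;Z_k|T_{k-1}),$$
$$D_k=I(W_k;T_{k-1})-I(Z_k;T_{k-1}).$$

For any side information $G$, the chain rule and decodability give
$$I(X;T_l|T_{k-1},G)=\sum_{j=k}^{l}\Big[I(X;Z_j|T_{j-1},G)+H(W_j|Z_j,T_{j-1},G)\Big].\tag{5}$$
In particular,
$$H(X|T_{k-1})\ge\sum_{j=k}^K\big(1-\gamma_j(j)+\rho_j\big),\qquad R\ge A+\sum_{k=1}^K\rho_k.\tag{6}$$
The weaker bound $R\ge A$ is the averaged form of [5, Lemma 2]; see also [10]. We retain the terms $\rho_k$ because decodability also gives
$$I(W_k;T_{k-1}|X)\le I(Z_k;T_{k-1}|X)\le I(Z_k;T_{k-1},X)=I(Z_k;T_{k-1})+\rho_k.$$
Equivalently,
$$I(W_k;T_{k-1})-I(W_k;T_{k-1}|X)\ge D_k-\rho_k.\tag{7}$$

### B. Cache Size Constraints

**Lemma 1.** *Every placement satisfies*
$$A+\sum_{k=1}^Kc_kD_k\ \ge\ R_{\rm coded}(\boldsymbol M)+\sum_{k=1}^K\sum_{i=k+1}^N\lambda_{k,i}\Delta_k(i),\tag{8}$$
*with the nonnegative weights $\lambda_{k,k+1}=1-c_k$ and $\lambda_{k,i}=(N-i+1)(c_k-c_{k+1})$ for $i\ge k+2$.*

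*Proof:* By (4), $H(Z_k|T_{k-1})=\sum_{n=k}^N\big(\gamma_k(n)-\gamma_{k-1}(n)\big)$. Also, $I(W_k;T_{k-1})=\gamma_{k-1}(k)$ and $H(Z_k)\le M_k$. Therefore
$$D_k\ge-M_k+\sum_{n=k}^N\gamma_k(n)-\sum_{n=k+1}^N\gamma_{k-1}(n).$$
The left side of (8) is thus at least
$$R_{\rm coded}(\boldsymbol M)+\sum_{k=1}^K\Big[c_k\sum_{n=k}^N\gamma_k(n)-c_{k+1}\sum_{n=k+2}^N\gamma_k(n)-\gamma_k(k)\Big].$$
In the $k$th bracket, substitute $\gamma_k(n)=\gamma_k(k)+\sum_{i=k+1}^n\Delta_k(i)$. By (3), the coefficient of $\gamma_k(k)$ is zero, and that of $\Delta_k(k+1)$ is
$$(N-k)c_k-(N-k-1)c_{k+1}=1-c_k.$$
For $i\ge k+2$, the coefficient of $\Delta_k(i)$ is $(N-i+1)(c_k-c_{k+1})$. ∎

### C. Converse for Linear Placement

Now assume that the placement is linear. For each relabeling, $W_k$ and $T_{k-1}$ span two spaces of linear forms in the library symbols. Let $U_k$ be the values of a basis of their intersection. Then $U_k$ is a function of $W_k$, it is also a function of $T_{k-1}$, and
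$$H(U_k)=I(W_k;T_{k-1}).$$
This is our only use of linearity. Extracting common information is a standard way to prove linear rank inequalities [11], and it was applied to caching in [6].

Since $U_k$ is a function of each of the two variables, $H(U_k|X)\le I(W_k;T_{k-1}|X)$. Hence (7) gives $I(X;U_k)\ge D_k-\rho_k$. The variables $U_k$ are independent because they are functions of different files. For each $s\in[K]$, it follows that
$$I(X;U_{[s]})\ge\sum_{k=1}^sI(X;U_k)\ge\sum_{k=1}^s(D_k-\rho_k).\tag{9}$$

Next, apply (5) with $k=1$, $l=K$ and $G=U_{[s]}$. We bound the $j$th summand in two cases.

- If $j\ge s$, then $U_{[s]}$ is a function of $T_{j-1}$. The summand is at least $1-\gamma_j(j)$.
- If $j<s$, then $U_{[j]}$ is a function of $T_{j-1}$, and $U_{j+1},\dots,U_s$ are functions of $W_{j+1},\dots,W_s$. The summand is at least $H(W_j|Z_{[j]},W_{[s]\setminus\{j\}})=1-\gamma_j(s)$.

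Combining these bounds with (9) and $R\ge I(X;U_{[s]})+I(X;T_K|U_{[s]})$ gives
$$R\ge A+\sum_{k=1}^s(D_k-\rho_k)-\sum_{1\le k<i\le s}\Delta_k(i).\tag{10}$$

Give (10) the weight $c_s-c_{s+1}$ for each $s\in[K]$, and give the second inequality in (6) the weight $1-c_1$. These weights are nonnegative and sum to one, so
$$R\ge A+\sum_{k=1}^Kc_kD_k+\sum_{k=1}^K(1-c_1-c_k)\rho_k-\sum_{1\le k<i\le K}c_i\Delta_k(i).\tag{11}$$
The coefficients of the $\rho_k$ are nonnegative. By Lemma 1, it remains to show that $c_i\le\lambda_{k,i}$ for $k<i\le K$. For $i=k+1$ this holds because $c_k+c_{k+1}\le1$.

For the other cases, $N\ge N_0(K)$ implies $3(N-K)(N-K-1)\ge N(N-1)$, which says that $c_1\le1/3$. Thus every $c_k\le1/3$, and for $k<K$ identity (3) gives
$$c_k-c_{k+1}=\frac{1-2c_k}{N-k-1}\ge\frac{c_k}{N-k+1}.$$
Rearranging shows that $c_k/(N-k+1)$ is nonincreasing in $k\in[K]$. Hence, for $k+2\le i\le K$,
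$$\frac{c_i}{N-i+1}\le\frac{c_k}{N-k+1}\le c_k-c_{k+1}.$$
This is $c_i\le\lambda_{k,i}$. We conclude that $R\ge R_{\rm coded}(\boldsymbol M)$, and Theorem 1 follows.

## V. Proof of Theorem 2

Let $J=K(K+1)/2$, so that $C_1=J/N$.

### A. Converse for $N\ge J$

For each $k\in[K]$,
$$I(X;T_{k-1})=I(X;T_{k-1}|W_k)+I(W_k;T_{k-1})-I(W_k;T_{k-1}|X).$$
By (5) with $G=W_k$, the first term on the right is at least $\sum_{j<k}(1-\gamma_j(j+1))$. By (7), the remaining difference is at least $D_k-\rho_k$. Adding the bound on $H(X|T_{k-1})$ from (6) cancels $\rho_k$ and gives
$$R\ge A+D_k-\sum_{j<k}\Delta_j(j+1).\tag{12}$$
Since $C_1\le1$, we may give (12) the weight $c_k$ and give $R\ge A$ the weight $1-C_1$. We obtain
$$R\ge A+\sum_{k=1}^Kc_kD_k-\sum_{j=1}^KC_{j+1}\Delta_j(j+1).$$
Finally, $C_{j+1}\le1-c_j=\lambda_{j,j+1}$, so Lemma 1 yields $R\ge R_{\rm coded}(\boldsymbol M)$.

### B. A Random Labeling

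For the rest of this section, $K+1\le N<J$, so $K\ge3$. We construct a nonlinear scheme with equal caches. The construction uses the second-moment argument behind the progression-free sets of Salem and Spencer and of Behrend [12]. As in [13], it serves to exclude unwanted triangles.

Let $m$ be a large power of two. Let $\Omega$ be the set of symmetric $K\times K$ matrices with entries in $[m]$, and put
$$\nu=|\Omega|=m^J,\qquad q=(2m)^\nu.$$
Let $\mathcal B_k$ be the set of tuples $(v_j)_{j\in[K]\setminus\{k\}}$ of functions $v_j:\Omega\to\{1-m,\dots,m\}$. Then $|\mathcal B_k|=q^{K-1}$.

A permutation $\tau$ of $\Omega$ defines $x=(x_1,\dots,x_K)\in\prod_k\mathcal B_k$ by
$$x_{k,j}(\omega)=a_{kj}-a_{kk},\qquad\text{where }a=\tau(\omega).$$
Let $\mathcal V$ be the set of all such $x$. These differences determine a symmetric matrix up to adding one constant to all its entries. Each $x$ therefore comes from at most $m^\nu$ permutations, and
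$$|\mathcal V|\ge\nu!/m^\nu\ge(m^{J-1}/e)^\nu.\tag{13}$$

Call $\xi\in\mathcal B_k$ and $v\in\mathcal B_j$ *adjacent* if some element of $\mathcal V$ has $k$th component $\xi$ and $j$th component $v$. For $x\in\mathcal V$, let
$$\mathcal S(x,\xi)=\{j\in[K]:x_j\text{ is adjacent to }\xi\}.$$

**Lemma 2.** *Fix $k$, and let $\xi$ be uniform on $\mathcal B_k$. The law of $\mathcal S(x,\xi)$ is the same for all $x\in\mathcal V$. We have $\mathcal S(x,\xi)=[K]$ if and only if $\xi=x_k$. For every nonempty $\mathcal S\subseteq[K]$,*
$$\Pr\big(\mathcal S(x,\xi)=\mathcal S\big)\le q^{1-|\mathcal S|}.$$

*Proof:* The permutations of $\Omega$ act on each $\mathcal B_j$ and act transitively on $\mathcal V$. This proves the first claim. Next, $k\in\mathcal S(x,\xi)$ exactly when $\xi=x_k$, and then $\mathcal S(x,\xi)=[K]$. This event has probability $q^{1-K}$.

It remains to treat $k\notin\mathcal S$. Suppose that $\mathcal S(x,\xi)=\mathcal S$, take distinct $i,j\in\mathcal S$, and consider the following vectors in $\mathbb R^\Omega$:
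$$\alpha=x_{k,i}-x_{k,j},\quad\beta=x_{i,j}-x_{i,k},\quad\eta=x_{j,k}-x_{j,i},\quad\alpha'=\xi_i-\xi_j.$$
Symmetry of the matrices gives $\alpha+\beta+\eta=0$. By adjacency, a permutation of $\Omega$ maps $(x_k,x_i)$ to $(\xi,x_i)$. Hence $\|\alpha'\|=\|\alpha\|$ and $\langle\alpha',\beta\rangle=\langle\alpha,\beta\rangle$. Similarly, $\langle\alpha',\eta\rangle=\langle\alpha,\eta\rangle$.

It follows that $\langle\alpha',\alpha\rangle=\|\alpha\|^2$, and so $\alpha'=\alpha$. Thus one component $\xi_i$ with $i\in\mathcal S$ determines the other $|\mathcal S|-1$ components indexed by $\mathcal S$. The components are independent and uniform on $q$ values, which gives the bound. ∎

**Lemma 3.** *For each $k$ there is a random labeling $(f_1,\dots,f_K,\xi)$, with $f_j:\mathcal B_j\to[q]$ and $\xi\in\mathcal B_k\cup\{*\}$, such that for every $x\in\mathcal V$:*

1. *The vector $f(x)=(f_1(x_1),\dots,f_K(x_K))$ is uniform on $[q]^K$.*
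2. *For every $\ell\in[q]$, we have $\Pr\big(\xi=x_k\mid f(x)=(\ell,\dots,\ell)\big)=2^{-K}$.*

*Proof:* Consider first the following experiment. Draw $\xi$ uniformly from $\mathcal B_k$, and independently draw distinct labels $\ell_0,\dots,\ell_K$ uniformly from $[q]$. Set $f_j(v)=\ell_0$ if $v$ is adjacent to $\xi$, and $f_j(v)=\ell_j$ otherwise. By Lemma 2, the law $\mu$ of $f(x)$ does not depend on $x$.

Since $q\ge2K$, a vector with distinct entries has $\mu$-probability at most $(2/q)^K$. Any other vector in the support is constant on one set $\mathcal S$ with $|\mathcal S|\ge2$ and has no further repetitions. Its probability is at most
$$q^{1-|\mathcal S|}(2/q)^{K-|\mathcal S|+1}\le(2/q)^K.$$
A constant vector has probability exactly $q^{-K}$, and it occurs only when $\xi=x_k$.

Use this experiment with probability $2^{-K}$. Otherwise, set $\xi=*$ and let the $f_j$ be constant functions whose vector of values has law
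$$\frac{q^{-K}-2^{-K}\mu}{1-2^{-K}}.$$
The preceding bounds show that this is a probability distribution. The mixture has both required properties. ∎

### C. Placement Phase

Let $P=mq^{N-1}$. Divide each file into blocks of $b=(K-1+KP)\log q$ bits. We describe the placement on one block of each file, still denoted by $W_n$. The block is read as a *tag* in $\mathbb Z_{q^{K-1}}$ together with a table of entries $W_n(k,z)\in[q]$, for $k\in[K]$ and $z\in[P]$.

User $k$ stores the least index $Z_k\in[P]$ such that
$$W_1(k,Z_k)=W_2(k,Z_k)=\dots=W_N(k,Z_k).$$
It stores $Z_k=0$ if there is no such index. This takes $\lceil\log(P+1)\rceil$ bits per block. The probability that some user stores zero is
$$\varepsilon\le K(1-q^{1-N})^P\le Ke^{-m}.$$

### D. Delivery Phase

Suppose the demands are distinct. By symmetry, we may take $d_k=k$. We define a random description $Y$ of the library block from which each user can decode.

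*An auxiliary experiment.* A *dictionary* $Y$ consists of uniform tags $r_1,\dots,r_K$ and, for each $(k,z)$, a labeling $(f^{k,z},\xi^{k,z})$ from Lemma 3 for user $k$. All of these are independent. Denote the law of $Y$ by $p$. Identify each $\mathcal B_j$ with $\mathbb Z_{q^{K-1}}$. The dictionary assigns to $v\in\mathcal B_j$ the block
$$w_j(v)=\Big(r_j+v,\ \big(f_j^{k,z}(v)\big)_{k,z}\Big).$$

Draw $x$ uniformly from $\mathcal V$, independently of $Y$, and set $W_j=w_j(x_j)$ for $j\in[K]$. By Lemma 3, $W_{[K]}$ is uniform for each $x$. Given $Y$, the tags determine $x$, so $W_{[K]}$ is uniform on $|\mathcal V|$ values. Bayes' rule then gives
$$p(y\mid W_{[K]})\le p(y)\,2^{Kb}/|\mathcal V|.\tag{14}$$

*The description.* Fix a library block in which every $Z_k\ne0$, and regard these indices as constants. Given $x$ and $W_{[K]}$, the labelings are independent, and each is conditioned only on its value at $x$. At position $(k,Z_k)$ this value is a constant vector. By Lemma 3, the event
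$$\xi^{k,Z_k}=x_k\quad\text{for all }k\in[K]\tag{15}$$
has conditional probability $2^{-K^2}$.

Draw $Y$ from its conditional law given $W_{[K]}$ and (15). By (14), this law is at most $p(y)2^{Kb+K^2}/|\mathcal V|$. User $k$ recovers its block from $Y$ and $Z_k$ as
$$W_k=w_k\big(\xi^{k,Z_k}\big).$$
If some $Z_k=0$, let $Y$ instead consist of a flag and the uncoded blocks $W_{[K]}$.

### E. Achievability

For any distribution $Q$, we have $I(Y;W_{[N]})\le\mathbb E\log\big(\Pr(Y|W_{[N]})/Q(Y)\big)$, now in bits. Take $Q$ to be the equal mixture of $p$ and the uniform law on the flagged descriptions. Then
$$I(Y;W_{[N]})\le Kb-g,\qquad g=(1-\varepsilon)\log|\mathcal V|-K^2-1.$$

Apply the covering lemma [14, Lemma 3.3] over many blocks. At any rate above $Kb-g$ bits per block, the server can, with probability tending to one, index a sequence of descriptions jointly typical with the library. With typicality as defined in [14], every pair that occurs has positive probability. All users therefore decode every block correctly.

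For repeated demands, the server sends the requested files uncoded, with load at most $K-1$. This is at most $K-g/b$, because $g\le\log|\mathcal V|\le K(K-1)\log q\le b$. Hence equal caches of size $\bar M=\lceil\log(P+1)\rceil/b$ satisfy $R^*\le K-g/b$.

As $m\to\infty$, we have $\varepsilon\to0$ and $\log(P+1)=(N-1+o(1))\,\nu\log m$. By (13),
$$\liminf_{m\to\infty}\frac{g/b}{\bar M}\ge\frac{J-1}{N-1}>\frac JN=C_1,$$
where the strict inequality holds because $N<J$. Fix a sufficiently large $m$, and let $\bar{\boldsymbol M}=(\bar M,\dots,\bar M)$. Then
$$R^*(\bar{\boldsymbol M})<K-C_1\bar M=R_{\rm coded}(\bar{\boldsymbol M}).$$

Finally, let $\boldsymbol M\in\mathcal M$ have $M_1>0$ and satisfy (1) strictly. For small $\theta>0$, the vector $\boldsymbol M'=(\boldsymbol M-\theta\bar{\boldsymbol M})/(1-\theta)$ lies in $\mathcal M$. Use the nonlinear scheme on a fraction $\theta$ of each file, and the scheme of [3] for $\boldsymbol M'$ on the rest. Since $R_{\rm coded}$ is affine, the resulting load is strictly below $R_{\rm coded}(\boldsymbol M)$. This completes the proof of Theorem 2.

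## VI. Numerical Results

On $\mathcal M$, the minimum load with uncoded placement is $K-\sum_k(K-k+1)M_k/N$ [2, Theorem 2]. At corner $i$, it exceeds $R_{\rm coded}$ by $(i-1)(K-i+2)/(2N)$. The largest saving over $\mathcal M$ is therefore
$$\frac{\lfloor(K+1)^2/4\rfloor}{2N}.$$
For $N\ge N_0(K)$, Theorem 1 shows that this is exactly the largest benefit of linear coded placement on $\mathcal M$. Table I evaluates it at the two sufficient library sizes.

**Table I.** Library-size thresholds, and the largest saving over uncoded placement in files.

| $K$ | $\lceil(4K-1)/3\rceil$ | $\lceil N_0(K)\rceil$ | $K(K+1)/2$ | Saving at $\lceil N_0(K)\rceil$ | Saving at $K(K+1)/2$ |
|---|---|---|---|---|---|
| 5 | 7 | 13 | 15 | 0.35 | 0.30 |
| 10 | 13 | 25 | 55 | 0.60 | 0.27 |
| 20 | 27 | 48 | 210 | 1.15 | 0.26 |
| 50 | 67 | 119 | 1275 | 2.73 | 0.25 |
| 100 | 133 | 238 | 5050 | 5.36 | 0.25 |

For example, take $K=100$ and $N=250$, with fifty users having no cache and fifty storing four files each. The optimal load is $79.6$ under uncoded placement and exactly $74.5$ under linear placement.

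The smallest system covered by Corollary 1 has five users and thirteen files. The nonlinear scheme needs enormous blocks, and the improvement it guarantees is far too small to be of practical use.

## VII. Conclusion

We have shown that, on its small-memory region, the scheme of [3] is optimal among linear placements once the library has about $2.37K$ files. Among all placements, it is optimal throughout that region exactly when $N\ge K(K+1)/2$. Linear placement is strictly suboptimal between these thresholds.

We have not determined the sharp constant in the linear threshold, which lies asymptotically between $4/3$ and $(3+\sqrt3)/2$. Nor have we determined whether nonlinear placement can reduce the load substantially.
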